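# ON THE NUMBER OF FOURIER COEFFICIENTS OR MOMENTS NEEDED FOR AN EXACT SAMPLE FROM A SMOOTH POSITIVE DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how many Fourier coefficients or moments must be evaluated to generate an exact iid sample of size $m$. The density lives on the circle or a compact interval, has Hölder smoothness $s>1$ with a known constant, and has a known positive lower bound. With $m$ independent runs of the best single-variate generator, the expected number is of order $m^{1/s}$, even if all values are stored. We give an exact algorithm that evaluates $O(m^{1/(2s)})$ Fourier coefficients on average. This order is optimal, even among algorithms that are allowed a total variation error of $1/4$. For Fourier coefficients or moments evaluated in their natural order, we determine the optimal tail of the cost up to constants, for every $s>0$. Only evaluations of coefficients and moments are counted.

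**MATHEMATICS SUBJECT CLASSIFICATIONS:** 65C10, 68Q17.

**KEYWORDS AND PHRASES.** Random variate generation. Series method. Fourier series. Moment problem. Query complexity. Lower bounds.

## 1. INTRODUCTION.

Devroye (1989) showed that a random variate can be generated exactly from finitely many Fourier coefficients or moments of a smooth density. His main algorithms combine rejection with the series method (Devroye, 1981, 1986). If the density has smoothness $s$, one run with the de la Vallée Poussin factor goes beyond the $n$-th Fourier coefficient with probability $O(n^{-s})$.

A user normally wants a sample, and will store each coefficient once it has been computed. For $s>1$, a sample of size $m$ then costs $O(m^{1/s})$ coefficients on average. An approximate sample costs only $O(m^{1/(2s)})$, since $m$ observations can hardly detect the later terms of the series. Is the difference the price of exactness?

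For densities bounded away from zero, it is not. It is the price of running a generator $m$ times independently. The table gives the optimal order of the expected number of evaluations for $s>1$ and large $m$. Its first two rows hold for both Fourier coefficients and moments, and its last two for Fourier coefficients.

| Type of algorithm | Expected number of evaluations |
|---|---|
| Exact, $m$ independent runs, values stored | $m^{1/s}$ |
| Exact, evaluations in natural order | $m^{2-s}$ if $s<3/2$; $\sqrt m\log m$ if $s=3/2$; $m^{1/(2s-1)}$ if $s>3/2$ |
| Exact, evaluations in any order | $m^{1/(2s)}$ |
| Total variation error $1/4$, any order | $m^{1/(2s)}$ |

For a density with a bounded second derivative, the three exact costs are $m^{1/2}$, $m^{1/3}$ and $m^{1/4}$. The third row comes from a result for each coefficient separately: the optimal probability of evaluating the $k$-th one is of order $\min(1,\sqrt m\,k^{-s})$, and one algorithm attains this for all $k$. If densities may vanish on an interval, the worst-case cost returns to $m^{1/s}$.

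Other work on indirectly specified laws, such as Devroye (1991) and Barabesi and Pratelli (2015), deals with one variate at a time. So do the lower bounds of Chewi, Gerber, Lu, Le Gouic and Rigollet (2021) for pointwise queries. We know of no earlier bound below $m^{1/s}$ for our problem.

Several ingredients come from elsewhere. The passage from normal variates to a sample is suggested by the asymptotic equivalence of density estimation and white noise (Nussbaum, 1996), which is an approximate statement. A signed Hermite kernel linking the normal and Poisson laws occurs in Vershik and Tsilevich (2003). Lou, Bresler and Pananjady (2024, 2025) truncate signed kernels to get approximate reductions between statistical models. For exactness, we need a truncation whose output law lies pointwise below the target. We also use the Poisson coin of Beskos, Papaspiliopoulos and Roberts (2006), a power series device of Nacu and Peres (2005), and the Bernoulli factory of Huber (2016).

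We assume exact real arithmetic, a source of iid uniform variates, and the usual special functions, including the normal distribution function. Our algorithms perform finitely many operations with probability one. We make no claim that the work between evaluations is optimal.

## 2. THE GENERAL STRATEGY.

Densities and integrals on an interval $I$ are taken with respect to the uniform distribution, so the uniform density is $1$. We write
$$f\sim 1+\sum_{k\ge1}c_k\cdot\varphi_k,\qquad c_k=\int f\varphi_k .$$

**Example 1. (The Fourier case.)** Here $I=[-\pi,\pi]$, all functions are periodic, and $\varphi_k(x)=\sqrt2(\cos kx,\sin kx)$. A *query* of index $k$ returns $c_k\in\mathbf R^2$. □

**Example 2. (The moment case.)** Here $I=[-1,1]$, and $\varphi_k$ is $\sqrt{2k+1}$ times the $k$-th Legendre polynomial. A query of index $k$ returns the $k$-th moment. The first $n$ moments determine $c_1,\dots,c_n$. □

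In both cases $|\varphi_k|^2\le 2k+1$ and $\int|\varphi_k|^2\le2$.

Let $s=r+\alpha$, where $r\ge0$ is an integer and $0<\alpha\le1$. Let $\mathcal F(s,C,\delta)$ be the class of densities with
$$f\ge\delta,\qquad |f^{(r)}(x)-f^{(r)}(y)|\le C|x-y|^\alpha\quad(\text{all }x,y).$$
Fix $C>0$ and $0<\delta\le1/2$. Put $\mathcal F=\mathcal F(s,C,\delta)$ and $\mathcal F^\circ=\mathcal F(s,C/2,2\delta)$. The smaller class contains the uniform density. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,C,\delta$.

A **generator of size $m$** is a randomized algorithm that knows $m,s,C,\delta$ and has access to $f$ only through queries. For every $f\in\mathcal F$, it must halt with probability one and return $m$ iid variates with density $f$. Let $N$ be the number of distinct indices queried, $N^*$ the largest of them, and $p_k$ the probability that $k$ is queried. Thus $\mathbf EN=\sum p_k$, and $N^*$ is the cost when evaluations are made in their natural order.

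The de la Vallée Poussin sums are
$$V_nf=1+\sum_{k\ge1}\theta_n(k)\,c_k\cdot\varphi_k,\qquad \theta_n(k)=\max(0,\min(1,2-k/n)).$$

**LEMMA 1.** *There is a constant $A=A(s,C)$ such that, in both cases, for all $f\in\mathcal F(s,C,0)$ and $n\ge1$:*

A. $f\le A$ *and* $\|f-V_nf\|_\infty\le An^{-s}$.

B. $\sum_{k\ge n}|c_k|^2\le A^2n^{-2s}$. *In particular,* $|c_k|\le Ak^{-s}$.

C. *If $s>1/2$, then* $\sum_{k\ge n}|c_k|\le An^{1/2-s}$.

**PROOF.** The density is within a constant of a Taylor polynomial of degree $r$. That polynomial has bounded $L_1$ norm, and hence bounded supremum norm. So $f$ is bounded.

By Jackson's theorem (Jackson, 1930), the error of best uniform approximation of degree $n$ is $O(n^{-s})$. The operator $V_n$ reproduces polynomials of degree $n$. It equals $2\sigma_{2n-1}-\sigma_{n-1}$, where the $\sigma_n$ are the first order Cesàro means. These have uniformly bounded norms on the continuous functions, by Fejér's theorem for Fourier series and by Gronwall (1913) for Legendre series. This proves A.

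Part B follows from A and Bessel's inequality. Part C follows from B by the Cauchy–Schwarz inequality on dyadic blocks. □

We use three standard devices.

*Mixtures.* Suppose that $f$ is a finite mixture with known weights. Generate a sample of size $m$ from each component, independently. For each $i$, choose a component at random and return the $i$-th member of its sample. A component that is a known polynomial is handled by ordinary rejection.

*Series comparisons.* Let $T$ have a Lebesgue density bounded by one. Let $z$ be a number with approximations $z_t$ satisfying $|z-z_t|\le R_t\to0$. Doubling $t$ until $|z_t-T|>R_t$ decides, with probability one, whether $T<z$. The comparison goes past level $t$ with probability at most $2R_t$.

*Wald's equation.* Suppose that iid trials are repeated up to a stopping time. The probability that an event occurs in some trial is at most its probability in one trial times the expected number of trials.

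Finally, we set $B=4A/\delta$ and
$$Z_k(x)=\sum_{i=1}^m\varphi_k(x_i)\quad(x\in I^m),\qquad \psi(z)=z-\log(1+z).$$
Note that $\psi\ge0$, and that $|\psi'(z)|\le2|z|$ for $|z|\le1/2$.

## 3. THE SERIES METHOD FOR A WHOLE SAMPLE.

The truncation errors at $m$ random points largely cancel. The sums $Z_k$ certify this without any queries, so it pays to accept or reject all the points together. In this section $s>0$ is arbitrary, and both cases are covered. Define
$$\varepsilon_j=j^{-s}\min\big(m,\sqrt{mj}\big).$$
Let $n$ be the smallest power of two with $\varepsilon_n\le1$ and $Bn^{-s}\le1/2$. The letters $t,u$ denote powers of two that are at least $n$. Put
$$h=\frac2\delta(f-V_nf),\qquad h_t=\frac2\delta(V_tf-V_nf).$$
Then $\|h\|_\infty,\|h_t\|_\infty\le Bn^{-s}\le1/2$, and
$$f=(V_nf-\delta/2)+(\delta/2)(1+h).$$
The first term is a nonnegative polynomial of integral $1-\delta/2$, known after $2n-1$ queries. It remains to sample from $1+h$.

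Define
$$\Delta_u=\begin{cases}\big(\sum_{k=1}^{4u}|Z_k|^2\big)^{1/2}&u<m,\\ m&u\ge m,\end{cases}\qquad D_t=B\sum_{u\ge t}u^{-s}\Delta_u .$$
The polynomial $h_{2u}-h_u$ has integral zero and degree less than $4u$. Its $L_2$ and supremum norms are at most $Bu^{-s}$. By the Cauchy–Schwarz inequality when $u<m$, and trivially otherwise, its sum over $x_1,\dots,x_m$ is at most $Bu^{-s}\Delta_u$ in absolute value. Hence $|\sum_i(h-h_t)(x_i)|\le D_t$.

Let $\ell(x)=\sum_i\log(1+h(x_i))$, and define $\ell_t$ in the same way from $h_t$. Since $h_n=0$, the properties of $\psi$ give
$$\ell\le D_n,\qquad |\ell-\ell_t|\le R_t\stackrel{\rm def}{=}D_t+2B^2mn^{-s}t^{-s}.$$
So the following rejection algorithm returns a vector with density $e^\ell=\prod_i(1+h(x_i))$.

```
Series method for a whole sample.
repeat
  generate X on I^m with density proportional to exp(D_n).
  generate a uniform [0,1] random variate U.
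  set T ← D_n(X) + log U, t ← n.
  while |ℓ_t(X) − T| ≤ R_t(X) do t ← 2t
until T < ℓ_t(X)
return X
```

The function $D_n$ is bounded, does not depend on $f$, and is a finite sum plus a geometric series. Thus $X$ can be obtained by rejection from the uniform density without queries.

**THEOREM 1.** *In both cases, for $s>0$ and all $f\in\mathcal F$, this generator satisfies*
$$\mathbf P\{N^*>j\}\lesssim\min(1,\varepsilon_j)\qquad(j\ge1).$$
*Consequently,*
$$\mathbf EN^*\lesssim\begin{cases}m^{2-s}&1<s<3/2,\\ \sqrt m\,\log(2m)&s=3/2,\\ m^{1/(2s-1)}&s>3/2.\end{cases}$$

**PROOF.** In the first two steps, $X$ is uniform on $I^m$, and $\|\cdot\|_2$ is the corresponding norm.

*Step 1: $\|R_t\|_2\lesssim\varepsilon_t$.* Since $\mathbf E|Z_k|^2\le2m$, we have $u^{-s}\|\Delta_u\|_2\le\sqrt8\,\varepsilon_u$. If $n<m$, then $n<\sqrt{mn}\le n^s$, which forces $s>1$. So, whether or not $n<m$, we have $\varepsilon_{2u}\le2^{-\min(s,1/2)}\varepsilon_u$ for $u\ge n$. Thus $\|D_t\|_2\lesssim\varepsilon_t$. Also $\sqrt m\,n^{-s}\le\varepsilon_n\le1$, so $mn^{-s}t^{-s}\le\sqrt m\,t^{-s}\le\varepsilon_t$.

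*Step 2: $\mathbf Ee^{2D_n}\lesssim1$.* Step 1 gives $\mathbf ED_n\lesssim1$. If $n\ge m$, then $D_n$ is constant and we are done. Otherwise $s>1$, and $D_n$ is a constant plus $\|\sum_i\Phi(X_i)\|_*$, where $\Phi=(\varphi_k)_{k\le4m}$ and
$$\|y\|_*=B\sum_{n\le u<m}u^{-s}\Big(\sum_{k\le4u}|y_k|^2\Big)^{1/2}.$$
The bounds on $\varphi_k$ give
$$\sup_x\|\Phi(x)\|_*\lesssim\sum_{u\ge n}u^{1-s}\lesssim1,\qquad \mathbf E\|\Phi(X_1)\|_*^2\lesssim n^{1-2s}=\frac{\varepsilon_n^2}m\le\frac1m .$$
We use Yurinskii's martingale argument (see Ledoux and Talagrand, 1991, chapter 6). Removing the $i$-th summand changes the seminorm by at most $\|\Phi(X_i)\|_*$. The increments of the Doob martingale of $D_n$ are therefore $O(1)$ and have conditional variances $O(1/m)$. Since $e^z\le1+z+O(z^2)$ for bounded $z$,
$$\mathbf Ee^{2(D_n-\mathbf ED_n)}\le(1+O(1/m))^m\lesssim1 .$$

*Step 3.* The expected number of outer iterations is $\int e^{D_n}$. Level $t$ uses only indices below $2t$. By Wald's equation,
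$$\mathbf P\{N^*\ge2t\}\le2\int e^{D_n}R_t\le2\|e^{D_n}\|_2\|R_t\|_2\lesssim\varepsilon_t .$$
Since $\varepsilon_j\asymp\varepsilon_{j'}$ when $j\asymp j'$, this proves the tail bound for $j\ge2n$.

By the minimality of $n$, each power of two $j<n$ has $\varepsilon_j>1$ or $\varepsilon_j\ge j^{-s}>1/(2B)$. Also $\varepsilon_1\ge1$. Hence $\varepsilon_j\gtrsim1$ for all $j<2n$, and the tail bound is trivial there.

Finally, for $s>1$ and $j_0=m^{1/(2s-1)}$,
$$\sum_{j\ge1}\min(1,\varepsilon_j)\asymp j_0+\sqrt m\sum_{j_0<j\le m}j^{1/2-s}+m^{2-s}.\tag{1}$$
This has the stated order in each of the three ranges. □

## 4. TRIGONOMETRIC POLYNOMIALS.

To do better, we must skip most coefficients. This is easy for independent normal variates whose means are the coefficients. We first generate such variates, and then turn them into an exact sample. In this section, $G_v$ is the Lebesgue density of the normal law with mean zero and variance $v$.

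### 4.1. A normal variate with a small unknown mean.

**LEMMA 2.** *If $|z|\le a$ and $a$ is known, a normal variate with mean $z$ and variance one can be generated by an algorithm that reads $z$ with probability at most $a$.*

**PROOF.** Generate a standard normal $\xi$. If $|\xi|>a$, return $\xi-a\,\mathrm{sign}(\xi)$. This contributes the subdensity $G_1(|y|+a)$, which is at most $G_1(y-z)$. Otherwise read $z$, and use rejection to return a variate with density proportional to $G_1(y-z)-G_1(|y|+a)$. The second case has probability at most $2a/\sqrt{2\pi}$. □

### 4.2. From a normal variate to a Poisson variate.

Let $\Lambda\ge3$ be known, and put $v=\Lambda/256$ and $\eta=e^{-\Lambda/2}$. We are given a normal variate $Y$ with variance $v$ and unknown mean $\lambda\in[\Lambda/2,3\Lambda/2]$. Define $\kappa_i$ by
$$\sum_{i\ge0}\kappa_i(y)z^i=\exp\big(y(z-1)-v(z-1)^2/2\big).\tag{2}$$
Let $\bar\kappa_i(y)=(1-\eta)\kappa_i(y)$ if $i\le4\Lambda$ and $\Lambda/4\le y\le2\Lambda$, and let $\bar\kappa_i(y)=0$ otherwise. Write $q_i=\mathbf E\bar\kappa_i(Y)$ and $\pi_i=e^{-\lambda}\lambda^i/i!$.

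```
Poisson variate from a normal variate.
with probability κ̄_i(Y), i = 0, 1, ..., return i.
with the remaining probability,
  read λ and return i with probability proportional to π_i − q_i.
```

The last step is done by rejection from the Poisson law. Each $q_i$ is a finite expression in elementary functions and the normal distribution function.

**LEMMA 3.** *The algorithm is well defined, returns a Poisson $(\lambda)$ variate, and reads $\lambda$ with probability at most $3e^{-\Lambda/2}$.*

**PROOF.** Define $H_i$ by $\sum_iH_i(u)z^i/i!=\exp(uz-vz^2/2)$. Then
$$\kappa_i(y)=e^{-y-v/2}H_i(y+v)/i!.$$
The $H_i$ are monic Hermite polynomials, with $H_{i+1}=uH_i-ivH_{i-1}$. Their zeros are real, symmetric about zero, and at most $2\sqrt{iv}$ in absolute value. For $i\le4\Lambda$, this last bound is at most $\Lambda/4$. So, for these $i$,
$$\kappa_i(y)>0\quad(y\ge\Lambda/4),\qquad |H_i(u)|\le\max(|u|,\Lambda/4)^i\quad(u\in\mathbf R).\tag{3}$$

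For $0\le y\le2\Lambda$, Cauchy's estimate for (2) on $|z|=2$ gives
$$\sum_{i>4\Lambda}|\kappa_i(y)|\le2^{1-4\Lambda}e^{2\Lambda+9v/2}\le2e^{-3\Lambda/4}\le\eta .$$
Since $\sum_i\kappa_i=1$, we have $(1-\eta)^2\le\sum_i\bar\kappa_i(y)\le1$ on $[\Lambda/4,2\Lambda]$. The first step is therefore legitimate. The variate $Y$ misses this interval with probability at most $2e^{-8\Lambda}\le\eta$. Hence $\sum q_i\ge1-3\eta$.

It remains to show that $q_i\le\pi_i$ for $i\le4\Lambda$. From the identity $e^{-y-v/2}G_v(y-\lambda)=e^{-\lambda}G_v(y+v-\lambda)$, we get, for Borel sets $S$,
$$\mathbf E\{\kappa_i(Y);\,Y\in S\}=\frac{e^{-\lambda}}{i!}\,\mathbf E\{H_i(Y);\,Y-v\in S\}.$$
The generating function gives $\mathbf EH_i(Y)=\lambda^i$, so $\mathbf E\kappa_i(Y)=\pi_i$.

Put $T=\lambda-Y$. If $Y-v<\Lambda/4$, then $T>\Lambda/5$, and (3) gives $|H_i(Y)|\le(\lambda+T)^i\le\lambda^ie^{8T}$. Thus
$$\big|\mathbf E\{\kappa_i(Y);\,Y<\Lambda/4\}\big|\le\pi_i\,e^{-32\Lambda/5}\,\mathbf Ee^{40T}=\pi_i\,e^{-32\Lambda/5+25\Lambda/8}\le\eta\pi_i .$$
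By the positivity in (3),
$$q_i\le(1-\eta)\,\mathbf E\{\kappa_i(Y);\,Y\ge\Lambda/4\}\le(1-\eta)(1+\eta)\pi_i\le\pi_i.\qquad\square$$

### 4.3. A mixture of shifted Fejér densities.

**LEMMA 4.** *In the Fourier case, let $g=\sum_{k=1}^db_k\cdot\varphi_k$. Suppose that $|b_k|\le\rho_k$ for known numbers $\rho_k$ with $\sqrt2\sum\rho_k\le1/4$. Let $L=4d+1$ and $m\ge2L$. Then $m$ iid variates with density $1+g$ can be generated by an algorithm that reads $b_k$ with probability at most*
$$200\sqrt m\,\rho_k+6Le^{-m/L}.$$

**PROOF.** Let $K(x)=1+2\sum_{k=1}^{2d-1}(1-\frac k{2d})\cos kx$ be the Fejér density. Put
$$b_k^\sharp=\frac{b_k}{1-k/(2d)}\quad(k\le d),\qquad b_k^\sharp=0\quad(k>d),\qquad g^\sharp=\sum_kb_k^\sharp\cdot\varphi_k .$$
Then $|b_k^\sharp|\le2\rho_k$ for $k\le d$, $|g^\sharp|\le1/2$, and $1+g$ is the convolution of $1+g^\sharp$ with $K$. Averaging over the points $t_j=2\pi j/L$ integrates trigonometric polynomials of degree less than $L$ exactly. Hence
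$$1+g(x)=\sum_{j=1}^L\frac{1+g^\sharp(t_j)}L\,K(x-t_j).\tag{4}$$
Let $\Lambda=2m/L$, $v=\Lambda/256$ and $\lambda_j=\Lambda(1+g^\sharp(t_j))$. Note that $\sum\lambda_j=2m$.

```
Sample from a trigonometric polynomial.
repeat
  generate a normal ζ_0 with mean 0 and variance v/L.
  for k = 1, ..., 2d, use Lemma 2 to generate a normal vector ζ_k
    with mean Λ b♯_k and independent coordinates of variance v/L.
  for j = 1, ..., L do
    Y_j ← Λ + ζ_0 + Σ_k ζ_k · φ_k(t_j).
    use Lemma 3 to turn Y_j into a Poisson (λ_j) variate ν_j.
    (if λ_j is needed, read all of b_1, ..., b_d.)
until ν_1 + ... + ν_L ≥ m
for each j, generate ν_j points with density K(x − t_j).
permute all points at random and return the first m.
```

The constant function and the coordinates of $\varphi_1,\dots,\varphi_{2d}$, evaluated at the $t_j$ and divided by $\sqrt L$, form an orthonormal basis of $\mathbf R^L$. The $Y_j$ are therefore independent normal variates with means $\lambda_j$ and variance $v$. So the $\nu_j$ are independent Poisson variates. Given their sum, they are multinomial with the weights in (4). The output is thus iid with density $1+g$.

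In Lemma 2, the bound on each standardized mean is $a=2\Lambda\rho_k\sqrt{L/v}=32\sqrt{2m}\,\rho_k$. One iteration therefore reads $b_k$ with probability at most $64\sqrt{2m}\,\rho_k+3Le^{-m/L}$. By Chebyshev's inequality, an iteration is the last with probability at least $1/2$. Wald's equation completes the proof. □

## 5. FOURIER SERIES: AN OPTIMAL ALGORITHM.

Lemma 4 is useful for degrees well below $m$. When $s>1$, the series can be cut at such a degree, leaving a remainder that changes the joint density by a factor close to one. We handle that remainder by rejection, and make each acceptance decision from a sparse random set of coefficients.

**THEOREM 2.** *In the Fourier case with $s>1$, there is for every $m$ a generator of size $m$ such that, for all $f\in\mathcal F$ and $k\ge1$,*
$$p_k\lesssim\min(1,\sqrt m\,k^{-s}).$$
*In particular, $\mathbf EN\lesssim m^{1/(2s)}$.*

**PROOF.** For bounded $m$, Theorem 1 gives $p_k\lesssim k^{-s}$. So we may assume that $m$ exceeds any given constant.

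*Step 1: the decomposition.* Let $n$ be the smallest power of two with $An^{-s}\le\delta/2$ and $\sqrt2B\sum_{k>n}k^{-s}\le1/4$. It does not depend on $m$. Let $J$ be the smallest power of two that is at least $m^{(s+1)/(2s)}$, and put $\gamma=(s-1)/4$. For large $m$,
$$n\le J\le m,\qquad mJ^{-s}\le m^{-2\gamma}\le\frac1{4B}.\tag{5}$$
With $g=(4/\delta)(V_Jf-V_nf)$ and $h=(4/\delta)(f-V_Jf)$, we have the mixture
$$f=(V_nf-\delta/2)+(\delta/4)(1+g)+(\delta/4)(1+h).$$
The first component needs only the indices $k<2n$, for which the claim is trivial.

For the second, apply Lemma 4 with $d=2J$, $\rho_k=0$ for $k\le n$, and $\rho_k=Bk^{-s}$ otherwise. Since $m/L$ grows like a positive power of $m$, we have $Le^{-m/L}\lesssim m^{-s}\lesssim k^{-s}$ for $k\le2J$. So this component satisfies the claim as well.

*Step 2: rejection for the third component.* Write $h=\sum_{k>J}b_k\cdot\varphi_k$, where $b_k=(4/\delta)(1-\theta_J(k))c_k$. Then $|b_k|\le Bk^{-s}$. For powers of two $t\ge J$, put $h_t=(4/\delta)(V_tf-V_Jf)$. Then
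$$\|h-h_t\|_\infty\le Bt^{-s},\qquad \|h\|_\infty,\ \|h_t\|_\infty\le2BJ^{-s}\le\frac1{2m}.$$
As $h_J=0$, a series comparison based on the $h_t$ queries $k$ only after going past the first level $t\ge J$ with $4t>k$.

Let $\ell(x)=\sum_i\log(1+h(x_i))$, so that $e^\ell<2$. We generate $X$ uniformly on $I^m$ and accept it with probability $e^{\ell(X)}/2$. The expected number of trials is two. It suffices to make one decision while querying $k$ with probability $\lesssim\sqrt m\,k^{-s}$.

Call $X$ *regular* if $|Z_k(X)|\le m^{1/2+\gamma}$ for $J<k\le m^2$. This is checked without queries. By Hoeffding's inequality, $X$ is irregular with probability at most $4m^2\exp(-m^{2\gamma}/8)\le1/m$.

For irregular $X$, compare $\log(2U)$ with $\ell(X)$ by the series method, where $U$ is uniform on $[0,1]$. The error at level $t$ is at most $2Bmt^{-s}$, so $k$ is queried with conditional probability $\lesssim mk^{-s}$. The irregular case thus contributes $\lesssim k^{-s}$.

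*Step 3: three coins for regular $X$.* Put
$$w_k=b_k\cdot Z_k(X),\qquad W^\pm=\sum_{k>J}\max(0,\pm w_k),\qquad Q=\sum_i\psi(h(X_i))\ge0 .$$
Then $\ell=W^+-W^--Q$. By Lemma 1C, (5), and the bound $|Z_k|\le\sqrt2m$,
$$W^++W^-\le Bm^{1/2+\gamma}J^{1/2-s}+\sqrt2Bm^{2-2s}\le Bm^{-\gamma}+\sqrt2Bm^{2-2s}\le\frac14$$
for large $m$. We accept $X$ if three independent coins, with success probabilities
$$e^{-Q},\qquad e^{-W^-},\qquad \tfrac12e^{W^+},$$
all succeed.

For the first coin, compare $Q$ with an exponential variate. Replacing $h$ by $h_t$ changes $Q$ by at most $Bt^{-s}$. So $k$ is queried with probability $\lesssim k^{-s}$.

A coin with success probability $e^{-W^\pm}$ is flipped as follows. The segments used have finite total length because $s>1$.

```
Coin with success probability exp(−W^±).
generate a unit rate Poisson process on the segments
  {k} × [0, √2 B m ∫_{k−1}^{k} u^{−s} du],  k > J.
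for each point (k, y) with y < B k^{−s} |Z_k(X)| do
  query c_k, and call the point a hit if y < ±w_k.
succeed if there are no hits.
```

Since $|w_k|\le Bk^{-s}|Z_k|\le\sqrt2Bmk^{-s}$, the number of hits is Poisson $(W^\pm)$. One flip queries $k$ with probability at most $Bk^{-s}|Z_k(X)|$. This supplies the second coin. It also supplies coins with success probability $p=1-e^{-W^+}\le1/4$.

For the third coin, note that
$$\tfrac12e^{W^+}=\frac1{2(1-p)}=\sum_{j\ge0}2^{-j-1}(2p)^j .$$
Choose $j$ with probability $2^{-j-1}$, and succeed if $j$ independent $2p$-coins all succeed. Theorem 1 of Huber (2016), with $C=2$ and $\epsilon=1/2$ in his notation, produces a $2p$-coin from $p$-coins for every unknown $p\in[0,1/4]$. The number of flips is a stopping time with mean at most $38$. The mean of $j$ is one.

By Wald's equation, the last two coins together query $k$ with conditional probability at most $39Bk^{-s}|Z_k(X)|$. Since $\mathbf E|Z_k(X)|\le\sqrt{2m}$, the bound on $p_k$ follows. Summing over $k$ gives the bound on $\mathbf EN$. □

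## 6. LOWER BOUNDS.

The bounds in this section apply to arbitrary adaptive algorithms, and hold at every density in $\mathcal F^\circ$.

**LEMMA 5.** *Let $f>0$ be a density, $S$ a set of indices, and $\mathcal H$ a finite set of functions. Suppose that each $f+h$, $h\in\mathcal H$, is a density giving the same answers as $f$ to all queries in $S$. Let $X_1,\dots,X_m$ be iid with density $f$, and put*
$$M=\max\Big(0,\ \max_{h\in\mathcal H}\Big(-\sum_{i=1}^m\frac{h(X_i)}{f(X_i)}\Big)\Big).$$
*Assume that $0<\mathbf EM^2<\infty$. If an algorithm returns exact samples of size $m$ for $f$ and for all $f+h$, then on input $f$ it queries an index outside $S$ with probability at least*
$$\frac{(\mathbf EM)^2}{16\,\mathbf EM^2}\min(1,\mathbf EM).$$

**PROOF.** Restrict the law of the output to the event that all queries lie in $S$. The resulting measure is the same for $f$ and for all $f+h$. By exactness, its density is at most $\prod f(x_i)$, and at most $\prod(f+h)(x_i)$ for each $h$. Since $1+z\le e^z$, its mass is at most $\mathbf Ee^{-M}$.

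The required probability is thus at least $\mathbf E(1-e^{-M})$. Now use $1-e^{-z}\ge\frac12\min(1,z)$ and the Paley–Zygmund inequality $\mathbf P\{M\ge\mathbf EM/2\}\ge(\mathbf EM)^2/(4\mathbf EM^2)$. □

We also need the following fact. If $\Sigma$ has variance $\sigma^2$ and is a sum of independent centered variables bounded by $\beta$, then $\mathbf E\Sigma^4\le3\sigma^4+\beta^2\sigma^2$. Hölder's inequality then gives
$$\mathbf E|\Sigma|\ge\frac{\sigma^3}{(\mathbf E\Sigma^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+\beta^2}}.\tag{6}$$

### 6.1. Fourier coefficients in any order.

**THEOREM 3.** *Consider the Fourier case, and let $f\in\mathcal F^\circ$.*

A. *Every generator of size $m$ has $p_k\gtrsim\min(1,\sqrt m\,k^{-s})$ for all $k$. Hence $\mathbf EN\gtrsim m^{1/(2s)}$, and $\mathbf EN=\infty$ if $s\le1$.*

B. *If a generator of size one is run $m$ times independently, the expected number of distinct indices queried is $\gtrsim m^{1/s}$.*

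C. *Suppose that, for every density in $\mathcal F$, an algorithm's output is within total variation distance $1/4$ of an iid sample of size $m$. Then $\mathbf EN\gtrsim m^{1/(2s)}$, provided that $m$ exceeds a constant depending on $s,C,\delta$.*

**PROOF.** The $r$-th derivative of $k^{-s}\cos kx$ has Hölder constant at most $2$. Put $h=ak^{-s}\cos kx$ with $a=\min(C/4,\delta)$. Then $f+h\in\mathcal F$, and only the query $k$ distinguishes $f+h$ from $f$.

The sum $\Sigma=\sum h(X_i)/f(X_i)$ is centered. Since $\delta\le f\le A$, it has variance $\sigma^2\asymp mk^{-2s}$, and its terms are $\lesssim\sigma$. By (6), $M=\max(0,-\Sigma)$ has $\mathbf EM=\mathbf E|\Sigma|/2\gtrsim\sigma$, while $\mathbf EM^2\le\sigma^2$. Lemma 5 gives A.

By A, one run of a generator of size one has $p_k\gtrsim k^{-s}$. So $m$ runs query $k$ with probability $1-(1-p_k)^m\gtrsim\min(1,mk^{-s})$. Summing gives B.

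For C, consider the statistic $m^{-1}\sum\cos kX_i$. Its means under $f$ and $f+h$ differ by $ak^{-s}/2$, and its variances are at most $1/m$. If $\sqrt m\,k^{-s}$ exceeds a suitable constant, Chebyshev's inequality puts the two sample laws at distance at least $3/4$. The two output laws are then at distance at least $1/4$. Runs with the same internal randomness agree unless $k$ is queried, so $p_k\ge1/4$ for all such $k$. □

### 6.2. Coefficients or moments in their natural order.

**THEOREM 4.** *In both cases, for $s>0$, every generator of size $m$ and every $f\in\mathcal F^\circ$ satisfy*
$$\mathbf P\{N^*>n\}\gtrsim\min(1,\varepsilon_n)\qquad(n\ge1).$$

**PROOF.** Divide $I$ into $L=32n$ equal cells. Fix a nonzero infinitely differentiable function with support in $(0,1)$, integral zero, and absolute value at most one. Let $\omega_j$ be its copy on the $j$-th cell, obtained by an affine change of variable. For $\tau\in[-1,1]^L$, put
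$$h_\tau=aL^{-s}\sum_j\tau_j\omega_j .$$
Then $\|h_\tau^{(r)}\|_\infty\lesssim aL^{-\alpha}$ and $\|h_\tau^{(r+1)}\|_\infty\lesssim aL^{1-\alpha}$. So $f+h_\tau\in\mathcal F$ for a small constant $a$.

The first $n$ queries fail to distinguish $f+h_\tau$ from $f$ exactly when $\tau$ is orthogonal to a certain subspace $E$ of dimension at most $2n$. Let $\mathcal H$ correspond to the vertices of the symmetric polytope $P=E^\perp\cap[-1,1]^L$. By linear programming duality, the associated seminorm is
$$\|y\|_P\stackrel{\rm def}{=}\max_{\tau\in P}\tau\cdot y=\min_{z\in E}\|y-z\|_1 .$$
In Lemma 5 we have $M=aL^{-s}\|Y\|_P$, where $Y_j=\sum_i\omega_j(X_i)/f(X_i)$. Now $\|Y\|_P\le\|Y\|_1\le m/\delta$, and $\mathbf E\|Y\|_1^2\le L\sum_j\mathbf EY_j^2\lesssim Lm$. Hence $\mathbf EM^2\lesssim\varepsilon_n^2$. It remains to prove that $\mathbf EM\gtrsim\varepsilon_n$.

First let $\xi$ be a vector of $L$ independent random signs. With $\mathrm{sign}(0)=1$, we have
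$$\|\xi-z\|_1\ge\tfrac12\big(L-\xi\cdot\mathrm{sign}(z)\big).$$
The sign patterns of vectors in $E$ form a class of Vapnik–Chervonenkis dimension at most $2n$. By Sauer's lemma, there are at most $(16e)^{2n}$ of them. The maximal inequality for subgaussian variables then gives
$$\mathbf E\max_{z\in E}\xi\cdot\mathrm{sign}(z)\le\sqrt{4Ln\log(16e)}<0.7L$$
(see Devroye and Lugosi, 2001, chapters 2 and 4, for these three facts). Therefore $\mathbf E\|\xi\|_P\ge0.15L$.

Next, let $Y'_j=\sum_i\xi'_i\,\omega_j(X_i)/f(X_i)$, with new independent signs $\xi'_i$. The summands of $Y$ are centered, so symmetrization gives $\mathbf E\|Y'\|_P\le2\mathbf E\|Y\|_P$. Each $X_i$ contributes to at most one coordinate. Thus $Y'$ is distributed as $(\xi_j|Y'_j|)_j$, with $\xi$ independent of $Y'$. By Jensen's inequality and the contraction principle (Ledoux and Talagrand, 1991, chapter 4),
$$\mathbf E\|Y'\|_P\ge\mathbf E\big\|(\xi_j\,\mathbf E|Y'_j|)_j\big\|_P\ge\min_j\mathbf E|Y'_j|\cdot\mathbf E\|\xi\|_P .$$
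Each $Y'_j$ has variance $\asymp m/L$ and bounded summands. By (6), $\mathbf E|Y'_j|\gtrsim\min(m/L,\sqrt{m/L})$. Hence $\mathbf E\|Y\|_P\gtrsim\min(m,\sqrt{mL})$, as required. □

By (1), the three rates in Theorem 1 are optimal. Applying Theorem 4 with $m=1$ also shows that $m$ independent runs have $\mathbf EN^*\gtrsim m^{1/s}$ in the moment case. For $s>1$, Theorem 1 with $m=1$ and a union bound give the matching upper bound in both cases. The entries for moments in the introductory table all refer to $N^*$; we have not determined whether skipping moments can help.

## 7. AN IMPROVEMENT AND A LIMITATION.

The sample size need not be known in advance. Use Theorem 2 to generate independent batches of sizes $1,2,4,\dots$, each when the previous one runs out. This yields an infinite iid sequence. When its $m$-th term is delivered, only batches of size at most $m$ have been generated. Summing a geometric series shows that $k$ has been queried with probability $\lesssim\min(1,\sqrt m\,k^{-s})$. So one algorithm has the optimal order for all $m$.

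The positive lower bound on $f$ cannot be dropped.

**THEOREM 5.** *Consider the Fourier case with $s>1$. Suppose that some $f_0\in\mathcal F(s,C/2,0)$ vanishes on an interval $I_0$. Then there is a constant $c>0$ such that, for large $m$, every algorithm that returns exact samples of size $m$ on $\mathcal F(s,C,0)$ has $\mathbf EN\ge cm^{1/s}$ for some density in that class.*

**PROOF.** Take $f=(1-1/m)f_0+1/m$ and $h=m^{-1}\cos kx$, where $k\le(Cm/4)^{1/s}$. Both $f$ and $f+h$ lie in $\mathcal F(s,C,0)$. The terms of the centered sum $\sum h(X_i)/f(X_i)$ are bounded by one. Its variance $m\int h^2/f$ is at most one, and at least $\inf_{k\ge1}\int_{I_0}\cos^2kx>0$. By (6) and Lemma 5, $p_k$ is bounded below by a positive constant for all these $k$. □

The dyadic series method of Devroye (1989), with the de la Vallée Poussin factor, needs only Lemma 1A. Running it $m$ times costs $O(m^{1/s})$ coefficients on average. In the setting of Theorem 5, it therefore has the optimal worst-case order.

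## 8. REFERENCES.

L. Barabesi and L. Pratelli, "Universal methods for generating random variables with a given characteristic function," *Journal of Statistical Computation and Simulation*, vol. 85, pp. 1679–1691, 2015.

A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli*, vol. 12, pp. 1077–1098, 2006.

S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet, "The query complexity of sampling from strongly log-concave distributions in one dimension," arXiv:2105.14163, 2021.

L. Devroye, "The series method in random variate generation and its application to the Kolmogorov-Smirnov distribution," *American Journal of Mathematical and Management Sciences*, vol. 1, pp. 359–379, 1981.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer Verlag, New York, 1986.

L. Devroye, "On random variate generation when only moments or Fourier coefficients are known," *Mathematics and Computers in Simulation*, vol. 31, pp. 71–89, 1989.

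L. Devroye, "Algorithms for generating discrete random variables with a given generating function or a given moment sequence," *SIAM Journal on Scientific and Statistical Computing*, vol. 12, pp. 107–126, 1991.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer Verlag, New York, 2001.

T. H. Gronwall, "Über die Laplacesche Reihe," *Mathematische Annalen*, vol. 74, pp. 213–270, 1913.

M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combinatorics, Probability and Computing*, vol. 25, pp. 577–591, 2016. Also arXiv:1308.1562.

D. Jackson, *The Theory of Approximation*, American Mathematical Society, New York, 1930.

M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer Verlag, Berlin, 1991.

M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717, 2024.

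M. Lou, G. Bresler, and A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250, 2025.

S. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, vol. 15, pp. 93–115, 2005.

M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Annals of Statistics*, vol. 24, pp. 2399–2430, 1996.

A. Vershik and N. Tsilevich, "Fock factorizations, and decompositions of the $L^2$ spaces over general Lévy processes," arXiv:math/0304282, 2003.
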